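\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\SO}{\sigma_{\mathsf{SO}}}
\newcommand{\Sign}{\mathsf{Sign}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{An Elementary Proof of the Bansal--Jiang Quasi-Monte Carlo Theorem,\\ One Frequency at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bansal and Jiang showed that $n^2$ independent uniform points of $[0,1)^d$ can be split, in near-linear time, into $n$ sets of size $n$, each of which integrates a function $f$ with error $\widetilde O_d(\SO(f)/n)$. Here $\SO(f)$ is the smoothed-out variation of $f$. Their proof, and the simpler one of Chen, Jha and Jiang via Haar wavelets, both start from a sub-Gaussian vector balancing theorem.

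\smallskip
We give a short proof that quotes nothing deeper than Parseval's identity. It rests on two observations.
\begin{enumerate}
\item It suffices to integrate one Fourier character, and a telescoping sum writes a character in terms of dyadic boxes. No wavelets or norm equivalences are needed.
\item Only second moments matter, and these can be read off from a random walk that keeps one bounded counter per box. No sub-Gaussian estimate is needed.
\end{enumerate}
\end{abstract}

\section{Introduction}

In numerical integration, the mean $\bar f$ of a function $f$ on $[0,1)^d$ is estimated from the values of $f$ on a set $A$ of $n$ points. The quantity to be made small is
\[
\err(A,f):=\frac1n\sum_{z\in A}f(z)-\bar f .
\]

\head{Monte Carlo and Quasi-Monte Carlo.}
Independent uniform points give a typical error of $\sigma(f)/\sqrt n$, where $\sigma(f)$ is the standard deviation of $f$. Quasi-Monte Carlo (QMC) point sets give\footnote{$O_d(\cdot)$ hides factors $\exp(O(d))$, and $\widetilde O_d(\cdot)$ also hides factors $\log^{O(d)}n$. In running times, $\widetilde O(\cdot)$ hides powers of $\log n$ with $d$ regarded as a constant. The power depends on $d$ here, as it does for the algorithm of \cite{BJ25,CJJ26}.} $\widetilde O_d(\sigma_{\mathsf{HK}}(f)/n)$ by the Koksma--Hlawka inequality (see \cite{DP10}). The faster rate has two costs: the points must be specially designed, and the Hardy--Krause variation $\sigma_{\mathsf{HK}}(f)$ is large when $f$ oscillates.

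\head{Beyond Hardy--Krause.}
Bansal and Jiang \cite{BJ25} obtained the faster rate from random samples, and with a smaller measure of variation. Their \emph{smoothed-out variation} is defined from the Fourier coefficients of $f$ by
\[
\SO(f)^2:=\sum_{k\in\mathbb Z^d\setminus\{0\}} r(k)\,|\widehat f_k|^2,
\qquad r(k):=\prod_{c=1}^d\max(1,|k_c|).
\]
The corresponding formula for $\sigma_{\mathsf{HK}}(f)^2$ has $r(k)^2$ in place of $r(k)$.

\begin{theorem}[Bansal and Jiang \cite{BJ25}]\label{thm:main}
Given $n^2$ independent uniform samples from $[0,1)^d$, a randomized algorithm running in time $\widetilde O(n^2)$ can partition them into sets $A_1,\dots,A_n$ of size $n$ so that, for every index $a$ and every $f\in L^2([0,1)^d)$ with $\SO(f)<\infty$,
\[
\E\,|\err(A_a,f)|^2\le \widetilde O_d\big(\SO(f)^2/n^2\big).
\]
\end{theorem}

\head{Earlier Proofs.}
The algorithm of \cite{BJ25} halves the sample recursively with sub-Gaussian colorings, and its original analysis finds cancellations in the Hlawka--Zaremba formula. Chen, Jha and Jiang \cite{CJJ26} gave a simpler analysis in the Haar basis, which is the work closest to this one. Ezeunala, Jha and Jiang \cite{EJJ26} then obtained the same error bound for a single set chosen from only $(1+\varepsilon)n$ samples. Their algorithm is different, but their analysis builds on that of \cite{CJJ26}.

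\head{Our Contribution.}
We prove Theorem~\ref{thm:main} from first principles, with two simplifications.
\begin{enumerate}
\item We analyze a single Fourier character instead of a general $f$. This removes the Haar expansion, the Haar--Besov seminorm and its equivalence with $\SO$, and the separate probabilistic treatment of fine scales.
\item We replace the sub-Gaussian coloring theorem by a second-moment bound, proved in a few lines, for a walk of Smirnov and Vershynin \cite{SV26}.
\end{enumerate}
We also rebalance random pairs of sets instead of halving, so $n$ need not be a power of two.

The factor hidden in Theorem~\ref{thm:main} comes out as $O_d(\log^{2d+1}n)$. If one quotes the coloring theorem that \cite{CJJ26} quotes, the same proof gives their factor $O_d(\log^d n)$; see Appendix~\ref{app}.

\head{Roadmap.}
Section~\ref{sec:overview} compares the approaches and gives the sources of the ideas we use. Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} contains the algorithm and the whole proof.

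\section{Overview}\label{sec:overview}

\subsection{The Analysis of Chen, Jha and Jiang}

The proof in \cite{CJJ26} takes from \cite{AA26} a coloring whose discrepancies on dyadic boxes are jointly sub-Gaussian. It expands $f$ in the Haar basis and bounds the error of the coarse scales through these discrepancies. The fine scales need a second argument, which uses the sub-Gaussianity of the individual colors. Both bounds are in terms of a Haar--Besov seminorm. A separate theorem then averages this seminorm over a random shift and compares the result with $\SO(f)$, by applying Parseval's identity and computing the Haar coefficients of every character.

\subsection{Our Approach}

\head{Parseval First.}
We average over the shift at the start instead of at the end. The theorem then reduces to a bound of $\widetilde O_d(r(k))$ on the second moment of the sum of the $k$th character over an output set. A character is a bounded, Lipschitz product of one-dimensional functions. So it can be expanded in dyadic boxes by telescoping in each coordinate, and cut off at a fine scale with a pointwise error bound.

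Random shifts go back to Cranley and Patterson \cite{CP76}, and both \cite{BJ25} and \cite{CJJ26} use them to decouple frequencies. Our telescoping coefficients are the endpoint increments that \cite{BJ25} reaches through the Hlawka--Zaremba formula, and the geometric sum that bounds them has counterparts in both papers.

\head{Counters Instead of Sub-Gaussianity.}
To balance two sets, we give each box a counter with a uniformly random initial value. We try random signs, and postpone any move that would push a counter out of range. This procedure is due to Smirnov and Vershynin \cite[Propositions~2 and~3]{SV26}, who use it to bound the largest discrepancy. We note that it also bounds the variance in every direction, because the discrepancy vector of one pass is the difference of two vectors, each of which has independent coordinates. Liu, Sah and Sawhney \cite{LSS22} used the two endpoints of a stationary Gaussian walk in the same way.

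\head{Averaging.}
Balancing two sets replaces their character sums by their average, up to a small error. Repeating this for random pairs is a noisy version of gossip averaging \cite{BGPS06}, and we analyze it with the usual quadratic potential.

\section{Preliminaries}\label{sec:prelim}

\head{Basic Notation.}
We write $[n]=\{1,\dots,n\}$ and add points of $[0,1)^d$ modulo $1$. For complex vectors, $\theta\cdot u=\sum_B\theta_Bu_B$, and $\|\theta\|$ is the Euclidean norm. For $k\in\mathbb Z^d$ and a finite list of points $Y$, let
\[
e_k(z)=\exp(2\pi\mathrm i\,k\cdot z),\qquad
\widehat f_k=\int_{[0,1)^d} f(z)\,\overline{e_k(z)}\,dz,\qquad
S_k(Y)=\sum_{y\in Y}e_k(y).
\]
The case $n=1$ of Theorem~\ref{thm:main} is just $\sigma(f)\le\SO(f)$, so we assume $n\ge2$ and set
\[
h=\lceil 2\log_2n\rceil,\qquad m=2(h+1)^d,\qquad R=\lceil\log_2n\rceil,\qquad \kappa=3m^2R .
\]

\head{Dyadic Boxes.}
The dyadic intervals of level $j$ are $[\ell2^{-j},(\ell+1)2^{-j})$ for $0\le\ell<2^j$. Let $\cD$ be the family of products of $d$ dyadic intervals of levels at most $h$, and let $v_z\in\{0,1\}^{\cD}$ record which of these boxes contain $z$. Each point lies in $(h+1)^d$ boxes, so a difference $v_p-v_q$ has at most $m$ nonzero entries.

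\section{Algorithm and Analysis}\label{sec:main}

\subsection{Algorithm}

\head{The Subroutine $\Sign$.}
The input is $u_1,\dots,u_n\in\{-1,0,1\}^{\cD}$, each with at most $m$ nonzero entries. The output is $x\in\{\pm1\}^n$. Initially no index has a sign.
\begin{enumerate}
\item Make $R$ \emph{passes}. In each pass, draw a fresh counter vector $w$ uniformly from the cube $Q=\{1,\dots,2m\}^{\cD}$. Then, for each unsigned $i$ in increasing order, toss a fair sign $\varepsilon$. If $w+\varepsilon u_i\in Q$, set $x_i=\varepsilon$ and replace $w$ by $w+\varepsilon u_i$. Otherwise do nothing.
\item Give independent fair signs to the indices that are still unsigned.
\end{enumerate}

\head{The Partition.}
\begin{enumerate}
\item Draw $s$ uniformly from $[0,1)^d$ and subtract it from every sample. Cut the shifted samples, in input order, into lists $Y_1,\dots,Y_n$ of length $n$.
\item Perform $\lceil n\ln n\rceil$ \emph{rounds}. In each round, draw $a,b\in[n]$ independently and uniformly. If $a\ne b$, write $Y_a=(p_1,\dots,p_n)$ and $Y_b=(q_1,\dots,q_n)$, run $\Sign$ on the vectors $u_i=v_{p_i}-v_{q_i}$, and exchange $p_i$ with $q_i$ whenever $x_i=-1$.
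\item Output $A_a=Y_a+s$ for $a\in[n]$.
\end{enumerate}

\head{Running Time.}
A call to $\Sign$ touches at most $nm$ boxes. We index these by sorting and draw counters only for them. The passes then take $O(nmR)$ operations. So a round costs $O_d(n\log^{d+1}n)$, and the total is $O_d(n^2\log^{d+2}n)$.

\subsection{Analysis}

The theorem follows from a bound for one frequency.

\begin{lemma}\label{lem:freq}
For every $k\ne0$ and $a\in[n]$, the final list $Y_a$ satisfies $\E|S_k(Y_a)|^2\le4\cdot52^d\kappa\,r(k)$.
\end{lemma}

We deduce Theorem~\ref{thm:main} first. We then prove one fact about characters and one about $\Sign$, and combine them to get Lemma~\ref{lem:freq}.

\subsubsection{Proof of Theorem~\ref{thm:main}}

Given $s$, the shifted samples are independent and uniform. They are therefore independent of $s$, and so is $Y_a$. For fixed $Y_a$, the function
\[
s\longmapsto\err(Y_a+s,f)=\frac1n\sum_{y\in Y_a}f(y+s)-\bar f
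\]
is in $L^2$, has mean zero, and has $k$th Fourier coefficient $\widehat f_k\,S_k(Y_a)/n$ for $k\ne0$. Applying Parseval's identity in $s$ and then averaging over $Y_a$ gives
\[
\E|\err(A_a,f)|^2=\frac1{n^2}\sum_{k\ne0}|\widehat f_k|^2\,\E|S_k(Y_a)|^2
\le4\cdot52^d\kappa\,\frac{\SO(f)^2}{n^2},
\]
by Lemma~\ref{lem:freq}. Finally, $\kappa=O_d(\log^{2d+1}n)$. \qed

\subsubsection{Expanding a Character in Dyadic Boxes}

\begin{lemma}\label{lem:char}
For every $k\in\mathbb Z^d$ there is $\theta\in\mathbb C^{\cD}$ such that
\[
\|\theta\|^2\le52^d\,r(k)
\qquad\text{and}\qquad
|e_k(z)-\theta\cdot v_z|^2\le\frac{4\pi d\,r(k)}{n^2}\quad\text{for all }z\in[0,1)^d.
\]
\end{lemma}

\begin{proof}
Let $\tilde z$ be $z$ with every coordinate rounded down to a multiple of $2^{-h}$.

Suppose first that $d=1$. Put $\theta_{[0,1)}=1$. For an interval $I$ of level $j\ge1$ with parent $I'$, put $\theta_I=e_k(\min I)-e_k(\min I')$. The sum over the intervals containing $z$ telescopes, so $\theta\cdot v_z=e_k(\tilde z)$. With $\lambda=\pi|k|$, each of the $2^j$ intervals of level $j$ has $|\theta_I|\le2\min(1,\lambda2^{-j})$. Splitting the following sum at $2^j=\lambda$ gives two geometric series, each at most $2\lambda$:
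\[
\|\theta\|^2\le1+4\sum_{j\ge1}\min\big(2^j,\lambda^22^{-j}\big)\le1+16\lambda\le52\max(1,|k|).
\]

For general $d$, take the tensor product of the vectors built for $k_1,\dots,k_d$. Norms and inner products multiply, so $\|\theta\|^2\le52^dr(k)$ and $\theta\cdot v_z=e_k(\tilde z)$. The distance $|e_k(z)-e_k(\tilde z)|$ is at most $2$, and also at most $2\pi2^{-h}\sum_c|k_c|\le2\pi d\,r(k)/n^2$. Multiplying these two bounds finishes the proof.
\end{proof}

\subsubsection{The Second Moment of the Signing}

\begin{lemma}\label{lem:sign}
For every input to $\Sign$ and every $\theta\in\mathbb C^{\cD}$, we have $\E\big|\theta\cdot\sum_ix_iu_i\big|^2\le\kappa\|\theta\|^2$.
\end{lemma}

\begin{proof}
Consider pass $t$ and condition on the earlier passes. This fixes the indices that will be tried. Trying $i$ moves $w$ to a different point $w'\in Q$ with probability $1/2$ if $w'-w=\pm u_i$, and with probability $0$ otherwise. This transition matrix is symmetric, so \emph{$w$ is uniform on $Q$ at every moment of the pass}. There are two consequences.

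First, an attempt fails only if one of at most $m$ counters sits at the end of the range toward which it is pushed. This has probability at most $m/(2m)=1/2$. Hence each index survives all the passes with probability at most $2^{-R}\le1/n$.

Second, the indices signed in pass $t$ contribute $X_t=\theta\cdot(w_{\mathrm{end}}-w_{\mathrm{start}})$ to $\theta\cdot\sum_ix_iu_i$. Both endpoints are uniform on $Q$, so $X_t$ has conditional mean zero. A uniform point of $Q$ has independent coordinates of variance at most $m^2/3$. Centering both endpoints and using the triangle inequality in $L^2$ gives $\E|X_t|^2\le\frac43m^2\|\theta\|^2$.

The contribution $X_{R+1}$ of the survivors also has conditional mean zero, and
\[
\E|X_{R+1}|^2=\sum_{i=1}^n\Pr[i\text{ survives}]\,|\theta\cdot u_i|^2\le m\|\theta\|^2
\]
by Cauchy--Schwarz. Each $X_t$ has mean zero given its predecessors, so the second moments add. Their total is at most $(\frac43m^2R+m)\|\theta\|^2\le\kappa\|\theta\|^2$.
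\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:freq}}

Fix $k\ne0$ and put $V=52^d\kappa\,r(k)\ge1$. Write $S_a=S_k(Y_a)$ for the current lists, and let $\Phi=\sum_a|S_a|^2$.

\head{One Round.}
Condition on the lists and on the chosen $a\ne b$. The round replaces $S_a$ and $S_b$ by
\[
\tfrac12(S_a+S_b\pm\Delta),\qquad\text{where}\quad\Delta=\sum_{i=1}^nx_i\big(e_k(p_i)-e_k(q_i)\big).
\]
Take $\theta$ from Lemma~\ref{lem:char}. Since $\Delta$ involves $2n$ points, it differs from $\theta\cdot\sum_ix_iu_i$ by at most $4\sqrt{\pi d\,r(k)}$. Lemma~\ref{lem:sign} therefore gives
\begin{equation}\label{eq:delta}
\E|\Delta|^2\le2\kappa\|\theta\|^2+32\pi d\,r(k)\le4V .
\end{equation}
By the parallelogram law, the new value of $\Phi$ is
\begin{equation}\label{eq:phi}
\Phi'=\Phi-\tfrac12|S_a-S_b|^2+\tfrac12|\Delta|^2 .
\end{equation}
This also holds when $a=b$, with $\Delta=0$.

\head{All Rounds.}
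The average of $\frac12|S_a-S_b|^2$ over $a,b\in[n]$ equals $\Phi/n-|\sum_aS_a|^2/n^2$. The total $\sum_aS_a$ never changes. It is a sum of $n^2$ independent mean-zero terms of modulus one, so its second moment is $n^2$. Taking expectations in \eqref{eq:phi} and using \eqref{eq:delta}, we get
\[
\E\Phi'\le\Big(1-\frac1n\Big)\E\Phi+1+2V .
\]
Initially each $S_a$ is a sum of $n$ such terms, so $\E\Phi=n^2$. After $\lceil n\ln n\rceil$ rounds, then,
\[
\E\Phi\le e^{-\ln n}\,n^2+n(1+2V)\le4nV .
\]
The initial lists are exchangeable and the rounds treat all labels alike, so the final lists are identically distributed. Hence $\E|S_a|^2=\E\Phi/n\le4V$ for every $a$. \qed

\appendix
\section{Comparison with the Bound and the Algorithm in \cite{CJJ26}}\label{app}

This appendix is not needed for Theorem~\ref{thm:main}.

\head{The Power of the Logarithm.}
The coloring used in \cite{CJJ26} is the Gaussian triplet walk of Aden-Ali \cite[Theorem~1]{AA26}. Given vectors of Euclidean norm at most $1$, it chooses signs for which the signed sum equals $G_1+G_2+G_3$, where each $G_j$ is marginally a standard Gaussian vector. Each step touches only the support of the current vector.

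Run this walk on the vectors $u_i/\sqrt m$ in place of $\Sign$. By the triangle inequality in $L^2$, the conclusion of Lemma~\ref{lem:sign} holds with $\kappa=9m$. The error analysis uses nothing else about the signs, so it gives
\[
\E|\err(A_a,f)|^2\le O_d(\log^dn)\,\SO(f)^2/n^2 .
\]
This is the bound of \cite{CJJ26}, for every $n$.

\head{Recursive Halving.}
The one-frequency argument also applies to the original algorithm. There $n=2^T$, the depth $h$ is a large multiple of $\log n$, and we may assume $2^h\ge n^4$. Let $Z_0$ be the shifted sample. For $t<T$, the set $Z_{t+1}$ is one color class of a balanced coloring $x_t$ of $Z_t$. Given $Z_t$, this coloring satisfies $\E|\theta\cdot\sum_{z\in Z_t}x_t(z)v_z|^2\le O_d(\log^dn)\|\theta\|^2$ for every $\theta$.

With this larger $h$, the proof of Lemma~\ref{lem:char} gives $n^4$ in place of $n^2$. As in \eqref{eq:delta}, the sum $\Delta_t=\sum_{z\in Z_t}x_t(z)e_k(z)$ then has $\E|\Delta_t|^2\le O_d(\log^dn)\,r(k)$. Since $S_k(Z_{t+1})=\frac12(S_k(Z_t)\pm\Delta_t)$, for $k\ne0$ we have
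\[
\|S_k(Z_T)\|_{L^2}\le\frac{\|S_k(Z_0)\|_{L^2}}{n}+\max_t\|\Delta_t\|_{L^2}\le1+O_d(\log^{d/2}n)\sqrt{r(k)} .
\]
Parseval's identity finishes the proof as before.

\begin{thebibliography}{BGPS06}

\bibitem[AA26]{AA26}
I.~Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.

\bibitem[BGPS06]{BGPS06}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah. Randomized gossip algorithms. \emph{IEEE Transactions on Information Theory}, 52(6):2508--2530, 2006.

\bibitem[BJ25]{BJ25}
N.~Bansal and H.~Jiang. Quasi-Monte Carlo beyond Hardy-Krause. In \emph{Symposium on Discrete Algorithms (SODA)}, pages 2051--2075, 2025. arXiv:2408.06475.

\bibitem[CJJ26]{CJJ26}
J.~Chen, A.~V. Jha, and H.~Jiang. A simpler analysis of the Bansal--Jiang quasi-Monte Carlo algorithm via Haar wavelets. arXiv:2608.27986, 2026.

\bibitem[CP76]{CP76}
R.~Cranley and T.~N.~L. Patterson. Randomization of number theoretic methods for multiple integration. \emph{SIAM Journal on Numerical Analysis}, 13(6):904--914, 1976.

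\bibitem[DP10]{DP10}
J.~Dick and F.~Pillichshammer. \emph{Digital Nets and Sequences}. Cambridge University Press, 2010.

\bibitem[EJJ26]{EJJ26}
E.~Ezeunala, A.~V. Jha, and H.~Jiang. Quasi-Monte Carlo beyond Hardy-Krause II: $(1+\varepsilon)n$ samples suffice. arXiv:2609.10921, 2026.

\bibitem[LSS22]{LSS22}
Y.~P. Liu, A.~Sah, and M.~Sawhney. A Gaussian fixed point random walk. In \emph{Innovations in Theoretical Computer Science (ITCS)}, pages 101:1--101:10, 2022.

\bibitem[SV26]{SV26}
G.~Smirnov and R.~Vershynin. Thinning to improve two-sample discrepancy. \emph{Random Structures \& Algorithms}, 68(2), 2026. arXiv:2506.20932.

\end{thebibliography}

\end{document}
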